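# Minimax-Optimal Regulation Response of Batteries Under Smooth Convex Cycle Aging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A battery in a pay-for-performance regulation market must decide, without forecasts, how much of each instruction is worth the aging it causes. We consider constant penalty prices, a strictly convex rainflow stress function, and responses that neither exceed nor oppose the instruction. The threshold policy of Xu, Shi, Kirschen and Zhang stays within $2G_w+G_v$ of the offline optimum, where $G_w$ and $G_v$ are the losses from running a half cycle at the threshold depth in the lower-priced and higher-priced directions. We give a deterministic policy whose gap is at most $G_w+G_v/\mathrm e$, and show that neither coefficient can be lowered. Suppose also that the stress function is continuously differentiable and that the marginal aging cost at zero depth exceeds neither price. Then no online policy, even a randomized one, has a smaller worst-case gap over initial states, signals and durations. For quadratic stress and enough initial headroom, the optimal gap is exactly $\exp(-\sqrt2\arctan(1/\sqrt2))\approx0.4188$ times the earlier one.

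## I. Introduction

A battery that sells frequency regulation pays a penalty for the energy it fails to deliver, and pays in cell life for the energy it does deliver. The second cost grows faster than linearly with cycle depth, and that depth is not known until the cycle closes. Xu, Shi, Kirschen and Zhang [1] showed that confining the state of charge (SoC) to a window of fixed width gives a regret that does not grow with time. The regret is zero when charging and discharging have the same effective price.

The two prices differ whenever a lossy battery faces equal penalties, and generally also when the penalties are unequal. For this case, [1] does not determine how much of the gap is unavoidable. We answer that question for constant prices, strictly convex stress, and responses that lie between zero and the instruction:

1. We give a policy whose gap is at most half of that in [1], for every initial SoC, signal and duration.
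2. Under a smoothness condition met by all power-law stress functions with exponent above one, its worst-case gap is the least possible. We characterize this gap by a one-parameter family of convex programs.
3. For quadratic stress and enough initial headroom, we obtain the optimal gap and policy in closed form.

The improvement comes from letting the window slide. By keeping a little charge in each of many cycles, a battery can assemble one deep half cycle in the better-paid direction. The controller has to decide how early to start paying for it.

Section II reviews earlier work and Section III sets out the model. Section IV presents the policy and its guarantees, Section V treats quadratic stress, and Section VI concludes. The proofs are in the appendix.

## II. Background and Literature Review

The closest work is [1], with its extensions by Shi et al. [2] and Xu et al. [3]. The former adds convexity of the rainflow cost, and the latter adds a bidding policy. All three use the same threshold rule. We know of no smaller guarantee for this problem, and of no earlier lower bound that covers all online policies.

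Other work learns controllers under rainflow costs [4], [5], or proves horizon-dependent regret bounds in different storage models [6], [7]. It does not address the optimal constant in [1].

We borrow tools from two areas. The first is the decomposition of rainflow damage by depth. Brokate, Dreßler and Krejčí [8] expressed this damage through hysteresis operators, and Łochowski [9] developed the related upward and downward truncated variations. Lemma 2(i)–(ii) below is a version of these known facts, proved here for completeness.

The second is one-way trading. An adversary that improves a price slowly and may stop at any moment is the device of El-Yaniv et al. [10]. Wang et al. [11] treat the additive-regret version. The logarithmic hedge and the distribution behind our constant $1/\mathrm e$ appear in the pricing problem of Bergemann and Schlag [12]. Our contribution is to show that rainflow control reduces exactly to a hedging problem of this kind, including the effect of the SoC limits.

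## III. Models for Battery and Regulation

### A. Battery Operations

Let $x_n\in[\underline x,\overline x]$ be the SoC as a fraction of the capacity $E$, and let $K=\overline x-\underline x>0$. The instruction $r_n\in[-P,P]$, $n=1,\dots,N$, lasts for a time $T$. With efficiencies $\eta_{\rm c}$ and $\eta_{\rm d}$, it requests the SoC change

$$\rho_n=T\eta_{\rm c}r_n/E\ \text{ if } r_n\ge0,\qquad \rho_n=Tr_n/(\eta_{\rm d}E)\ \text{ if } r_n<0 .$$

A *response* is a path in $[\underline x,\overline x]$ that starts at $x_0$ and has $x_n-x_{n-1}$ between $0$ and $\rho_n$. We write $\ell^+(x)$ and $\ell^-(x)$ for the total requested charge and discharge that it refuses.

This is the action set analyzed in the appendix of [1]. For a lossless battery it entails no loss of generality (Appendix F). For a lossy battery it is an assumption.

### B. Rainflow Counting and Degradation Cost

List the turning values of a path, including its endpoints. Whenever three consecutive swings satisfy $h_{i-1}\ge h_i\le h_{i+1}$, record a full cycle of depth $h_i$ and delete its two endpoints. The swings that finally remain form the *residue* and are half cycles. A full cycle counts as one charge and one discharge half cycle.

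A half cycle of depth $h$ costs $\phi(h)=ER\,\Phi(h)/2$, where $R$ is the replacement price and $\Phi$ is the stress function.

### C. Market Settlement Model

Let $\theta$ and $\pi$ be the constant penalty prices for refused charge and discharge. Per unit of SoC they are $a=E\theta/\eta_{\rm c}$ and $b=E\pi\eta_{\rm d}$. The gap in [1] is zero when $a=b$, and reflecting the SoC axis exchanges $a$ and $b$. We therefore take $a>b\ge0$ and put

$$m=(a+b)/2,\qquad \kappa=(a-b)/2 .$$

We use two assumptions.

- **(A1)** $\phi$ is continuous, increasing and strictly convex on $[0,K]$, with $\phi(0)=0$.
- **(A2)** $\phi$ is continuously differentiable on $[0,K]$, and $\phi'(0)\le b$.

Assumption (A1) holds throughout. Assumption (A2) is needed only for the lower bound on online policies.

### D. Optimization Problem

The cost of a response is

$$J(x)=a\,\ell^+(x)+b\,\ell^-(x)+\sum_{\text{half cycles}}\phi(h).$$

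An online policy chooses $x_n$ from $x_0,\rho_1,\dots,\rho_n$. Its *regret*, or optimality gap, is $J(x)-\min_yJ(y)$, where $y$ ranges over responses to the same signal. For a randomized policy we take the expected regret on a signal fixed in advance. The *worst-case regret* is the supremum over signals and durations.

## IV. Proposed Online Control Policy

### A. Control Policy Formulation

For a price $s\ge0$, let $c(s)$ maximize $sh-\phi(h)$ over $h\in[0,K]$. This function is continuous and nondecreasing. The loss from using another depth $h$ is

$$\Gamma(h,s)=[s\,c(s)-\phi(c(s))]-[sh-\phi(h)] .$$

The best depths of a discharge half cycle, a full cycle and a charge half cycle are

$$w=c(b)\ \le\ u=c(m)\ \le\ v=c(a).$$

For a headroom $q\ge0$ and a price $\lambda\in[b,m]$, define

$$\psi_q(h,\lambda)=\int_b^\lambda\min\{(h-c(s))^+,q\}\,ds-\int_\lambda^\infty(h-c(s))^+ds,\qquad \Theta_q(\lambda)=\max_{0\le h\le K}\psi_q(h,\lambda).$$

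Fix $q\in[0,v-w]$. A *design* consists of an entry width $\omega$ and a nondecreasing lift curve $F$ on $[b,m]$, with

$$\max\{w,u-q\}\le\omega\le v-q,\qquad F(b)=0,\qquad F(m)=q+\omega-u .$$

Its regret profile is

$$W(\lambda)=\Theta_q(\lambda)+\Gamma(\omega,b)+\Gamma\big(c(\lambda)+F(\lambda),\lambda\big)-(\lambda-b)F(\lambda)+2\int_b^\lambda F(s)\,ds. \tag{1}$$

We set

$$V(q)=\min_{(\omega,F)}\ \sup_{b\le\lambda\le m}W(\lambda),\qquad \epsilon^*=\max_{0\le q\le v-w}V(q). \tag{2}$$

The minimization is convex and does not involve the signal.

**Lemma 1.** *The minimum in (2) is attained. The optimal width $\omega_q$ is unique, and both $\omega_q$ and $V(q)$ are continuous in $q$. Every optimal design has $\omega\le u$, and $F(\lambda)=0$ whenever $c(\lambda)<\omega$.*

Fix an optimal design for each $q$. Every $H\in[\omega,\omega+q]$ can be written as

$$H=c(\lambda)+f,\qquad F(\lambda-)\le f\le F(\lambda+), \tag{3}$$

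where $F(b-)=0$ and $F(m+)=F(m)$. Both summands are determined by $H$ and are nondecreasing in $H$. Put $Z_q(H)=c(\lambda)$. Then $Z_q(\omega+q)=u$, and Lemma 1 gives $Z_q(\omega)=\omega$.

> **Algorithm 1: Sliding-window policy.** Maintain the running minimum $L$ and maximum $M$ of the SoC. Let $q(M)=\min\{\overline x-M,\ v-w\}$.
>
> *Phase I.* Follow each request as far as the physical limits allow. At the first instant when $M-L=\omega_{q(M)}$, freeze $q=q(M)$ and $\omega=\omega_q$. Pass the rest of the current request to Phase II.
>
> *Phase II.* Follow each request as far as the window
> $$\big[\,M-Z_q(M-L),\ \ L+\omega+q\,\big]$$
> allows.

In Phase II the minimum $L$ stays fixed. The lower edge of the window, which we call the *floor*, equals $L+f$ and rises only when the SoC sets a new maximum. The window lies within the physical limits and always contains the current SoC.

### B. Optimality Gap to the Offline Problem

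**Theorem 1.**

*(a) Under (A1), the regret of Algorithm 1 is at most $\epsilon^*$ for every initial SoC, signal and duration. If $x_0\le\overline x-v$, it is at most $V(v-w)$.*

*(b) Under (A1) and (A2), every deterministic or randomized online policy started at $x_0$ has worst-case regret at least $V(\min\{\overline x-x_0,\,v-w\})$.*

*Thus, under both assumptions, $\epsilon^*$ is the least gap that can be guaranteed for all initial states. From each $x_0\le\overline x-v$, the least gap is $V(v-w)$.*

To compare with [1], let $G_w=\Gamma(u,b)$ and $G_v=\Gamma(u,a)$. Theorem 2 of [1], read with the half-cycle costs $\phi(h)-ah$ and $\phi(h)-bh$ that result from its appendix, gives the threshold policy the gap

$$\epsilon_0=2G_w+G_v .$$

We have capped the depths at $K$, which can only lower this figure. The threshold policy does incur this gap when the physical limits are slack. On a long discharge, charge and discharge it uses depths $u,u,u$, while an offline controller can use $w,v,w$.

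**Theorem 2.** *Under (A1), every $q\in[0,v-w]$ satisfies*

$$G_w\ \le\ V(q)\ \le\ G_w+G_v/\mathrm e\ \le\ \epsilon_0/2 .$$

*If constants $C_w,C_v$ satisfy $\epsilon^*\le C_wG_w+C_vG_v$ for all instances obeying (A1) and (A2), then $C_w\ge1$ and $C_v\ge1/\mathrm e$.*

The terms of (1) have a simple reading. When cycles have depth $c(\lambda)$, keeping one unit of charge by shortening them costs $2(m-\lambda)$. An offline controller gains $\Theta_q(\lambda)$ by doing so. The online controller pays $\Gamma(\omega,b)$ to make room with its first discharge, and the next two terms give the net cost of its lift. The integral is what it overpaid by lifting while cycles were shallower. Waiting reduces the overpayment, but the signal may end first.

## V. Results for Quadratic Stress

The stress function used in [1] has exponent $2.03$, so the quadratic case is of particular interest.

**Theorem 3.** *Let $\phi(h)=\gamma h^2/2$ with $a\le\gamma K$. From every $x_0\le\overline x-v$, the least worst-case regret of an online policy is*

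$$V(v-w)=\exp\!\big(-\sqrt2\arctan(1/\sqrt2)\big)\,\epsilon_0,\qquad\text{where }\ \epsilon_0=\frac{3\kappa^2}{2\gamma}.$$

*An optimal design is $\omega=w$ and $F(b+\kappa t)=(\kappa/\gamma)f(t)$. Here $f=0$ on $[0,t_0]$, with $t_0^2=\frac32\exp(-\sqrt2\arctan(1/\sqrt2))$, and the rest of its graph is*

$$t=\frac{t_0\exp\!\big(\arctan(\xi/\sqrt2)/\sqrt2\big)}{\sqrt{1+\xi^2/2}},\qquad f=\xi t,\qquad 0\le\xi\le1. \tag{4}$$

The table collects the resulting guarantees for this stress function. Its entries follow from the theorems and involve no simulation.

| Policy | Initial SoC | Worst-case gap divided by $\epsilon_0$ |
|---|---|---|
| Threshold policy [1] | far from both limits | $1$ |
| Algorithm 1 (optimal) | any $x_0\le\overline x-v$ | $0.41877\ldots$ |
| Algorithm 1 (optimal) | worst over all $x_0$ | between $0.4187$ and $0.4560$ |

## VI. Conclusion

For constant prices, strictly convex stress and responses bounded by the instruction, a sliding window at least halves the guaranteed gap of the threshold policy. Under (A2), its guarantee over all initial states cannot be improved. It is also optimal for each individual initial state with headroom at least $v$. For an individual state closer to the limit, our results place the optimal gap between $V(\min\{\overline x-x_0,v-w\})$ and $\epsilon^*$, and we leave its exact value open.

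## Appendix

### A. Model Reformulation

Splitting a request into pieces of the same sign changes neither the offline optimum nor the cost of Algorithm 1. We may therefore place a time step at any instant. A *rise* or *fall* of a path is an increase or decrease between any two times. Its *range* is its maximum minus its minimum. Inside integrals over $s$, the letter $c$ stands for $c(s)$.

The set $\{s\ge0:c(s)<h\}$ has length $\phi'(h)$ for almost every $h$. Hence

$$\phi(h)=\int_0^\infty(h-c)^+ds,\qquad \Gamma(h,\lambda)=\int_\lambda^\infty(h-c)^+ds\quad\text{for }h\ge c(\lambda). \tag{5}$$

The functions $\psi_q$ and $\Theta_q$ are continuous and nondecreasing in $\lambda$. As a function of $h$, $\psi_q$ is nondecreasing below $c(\lambda)$ and nonincreasing above $c(\lambda)+q$. Above $v$ its slope is at most $(\lambda-b)-(a-\lambda)\le0$. It therefore has a maximizer in

$$c(\lambda)\le h\le\min\{v,\ c(\lambda)+q\}. \tag{6}$$

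In particular, $\Theta_q=\Theta_{v-w}$ for $q\ge v-w$.

For $0\le c\le K$, let $g^c$ be the threshold response of [1] with width $c$. It follows each request as far as the physical limits and a range of $c$ allow.

For any response $y$, let its *filter* $y^c$ be the same rule applied to the increments of $y$. The filter copies $y$ until the range reaches $c$, and afterwards stays in the interval swept by then. It is itself a response. It lies in $[A(y^c),A(y^c)+c]$, where

$$A(y^c)=\min\{\min y^c,\ \overline x-c\}.$$

Write $A_c=A(g^c)$.

The *height* $\alpha_n=y^c_n-\min_{t\le n}y^c_t$ starts at $0$. It is obtained by clipping $\alpha_{n-1}+y_n-y_{n-1}$ to $[0,c]$. By induction,

$$y\ge\beta\text{ on }[t,n]\ \text{ and }\ \alpha_t\le y_t-\beta\quad\Longrightarrow\quad\alpha_n\le y_n-\beta. \tag{7}$$

Thus $y^c$ is never farther from its running minimum than $y$ is from its own. By reflection, the same holds for running maxima.

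Let $U_c(y)$ and $D_c(y)$ be the sums of $(h-c)^+$ over the charge and discharge half cycles of $y$. Put

$$B_c=U_c-D_c,\qquad \Delta_c^\pm(y)=\ell^\pm(y^c)-\ell^\pm(g^c).$$

We use three further lemmas, proved in Appendix E.

**Lemma 2.** *Let $y$ be a response with largest rise $h$.*

*(i) We have $\ell^+(y^c)=\ell^+(y)+U_c(y)$ and $\ell^-(y^c)=\ell^-(y)+D_c(y)$. Hence $B_c(y)=y_N-y^c_N$.*

*(ii) $U_c(y)$ is the maximum of $\sum_i(y_{t_i'}-y_{t_i}-c)$ over families of nonoverlapping intervals $[t_i,t_i']$. The same holds for $D_c$ with $-y$ in place of $y$.*

*(iii) We have $B_c(y)\le\min\{(h-c)^+,\ \overline x-c-A(y^c)\}$.*

*In particular, $U_c(y)\ge(h-c)^+$. If no fall exceeds $c$, then equality holds and $D_c(y)=0$.*

**Lemma 3.** *Let $\alpha,\alpha'$ be paths in $[0,c]$ with increments between $0$ and $\rho_n$. Put $d=\alpha-\alpha'$, and let $e_n$ be the charge accepted by $\alpha$ up to time $n$ minus that accepted by $\alpha'$. Call step $n$ greedy if $\alpha_n$ equals $\alpha_{n-1}+\rho_n$ clipped to $[0,c]$. Then $e-d^+$ does not decrease in a greedy step.*

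**Lemma 4.** *Every response satisfies $\Delta_c^+(y)\ge(A_c-A(y^c))^+$ and $\Delta_c^-(y)\ge0$.*

By (5), the aging cost is $\int_0^\infty(U_c+D_c)\,ds$. Lemma 2(ii) then shows that $J$ is convex on the set of responses, as is known from [2]. Using Lemma 2(i) and $a-b=2(m-b)$, we find that $J$ differs from

$$\mathcal E=\int_0^b(\Delta^+_c+\Delta^-_c)\,ds+\int_b^m(2\Delta^+_c-B_c)\,ds+\int_m^\infty(U_c+D_c)\,ds \tag{8}$$

by a quantity that does not depend on the response. We may therefore compute regret with $\mathcal E$.

### B. Proof for Theorem 1(a)

Let $x$ be the path of Algorithm 1, and let $M^\circ$ be its maximum during Phase I. Put $q=q(M^\circ)$, and let $(\omega,F)$ be the design for $q$. We show that the regret is at most $V(q)$. This proves both claims, because $x_0\le\overline x-v$ keeps $q(M)=v-w$ until the range reaches $\omega_{v-w}=w$.

Set $L=M^\circ-\omega$ and $H=\max x-L$. If Phase II has begun, then $L=\min x$. Otherwise $L<\min x$ and $H=\omega$.

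Choose $(\lambda,f)$ by (3), with $\lambda=m$ if $H=\omega+q$, and put $z=c(\lambda)$. Every fall of $x$ is at most $z$, and every rise is at most $H$. If $x$ has refused any charge, then $H=\omega+q$ and so $\lambda=m$. This includes a refusal in Phase I, which forces $q=0$.

Regard $L$ as the floor during Phase I. Let $\alpha$ be the height of $x^c$, and let $Z$ be the value of $Z_q$ at time $n$, taken to be $\omega$ in Phase I. Then

$$\alpha_n\le x_n-(\text{floor at time }n)\qquad\text{whenever }c\le Z. \tag{9}$$

If the floor is $L$, this follows from (7) with $t=0$. Otherwise apply (7) from the latest time at which $x$ was at its running maximum, which lies $Z$ above the floor.

*Step 1: if $c\le\omega$, then $x^c=g^c$.* It suffices to check that $x^c$ is at a bound of the threshold rule whenever $x$ refuses part of a request. While the range of $x$ is below $c$, we have $x^c=x$, and refusals occur only at physical limits. Afterwards $x^c$ has range $c$. Charge is refused only at the running maximum of $x$, where $x^c$ is at its own maximum. Discharge is refused only at the running minimum or the floor, where $\alpha=0$ by (7) or (9).

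*Step 2: if $b<s<\lambda$ and $c=c(s)$, then $\Delta_c^+(x)\le F(s)$.* By Step 1 we may assume $c>\omega$. Then Phase II has begun and $q>0$. Apply Lemma 3 to the heights of $x^c$ and $g^c$, so that $e_N=-\Delta_c^+(x)$.

All charging steps are greedy, since $x$ refuses charge only at its maximum with range $\omega+q\ge c$, where $\alpha=c$. If all steps are greedy, then $e_N\ge0$.

Otherwise let $t$ be the last step that is not greedy. At that step $x$ refuses discharge with $\alpha_t>0$. So $x_t$ is on the floor, and $Z<c(s)$ by (9). Therefore $x_t-L\le F(s)$.

Up to time $t$, no charge has been refused and no fall has exceeded $c$. By Lemma 2, the charge refused by $x^c$ up to then is $x_t-x^c_t$. Also $\alpha_t=x^c_t-L$, because $x^c$ copies Phase I. Lemma 3 gives

$$e_N\ge e_t-d_t^+\ge-(x_t-x_t^c)-\alpha_t=-(x_t-L)\ge-F(s).$$

*Step 3: comparison with any response.* Let $y$ have largest rise $h$. We bound the integrand of (8) for $x$ minus that for $y$.

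For $s<b$, the difference is at most $0$, by Step 1 and Lemma 4.

For $s>\lambda$, it is at most $(H-c)^+-(h-c)^+$, by Lemma 2. Here we use that $\ell^+(x)=0$ if $\lambda<m$, and that $2\Delta^+_c-B_c$ equals $2\ell^++U_c+D_c$ up to a term common to $x$ and $y$.

For $b<s<\lambda$, we claim that the difference is at most

$$2F(s)+(\omega-c)^+-f+\min\{(h-c)^+,\ \overline x-M^\circ\}. \tag{10}$$

Step 2 and Lemmas 2(iii) and 4 bound it by

$$2F(s)-B_c(x)+\min\{(h-c)^+,\ \overline x-c-A_c\}.$$

By (9),

$$-B_c(x)=\min x^c+\alpha_N-x_N\le\min x^c-L-f .$$

There are three cases.

- If $c>\omega$, both $x^c$ and $g^c$ copy Phase I. Hence $\min x^c=L$ and $A_c\ge M^\circ-c$, which gives (10).
- If $c\le\omega$ and $x$ has range at least $c$, then $\min x^c=A_c\le M^\circ-c$. The combined bound is nondecreasing in $A_c$, and equals (10) at $A_c=M^\circ-c$.
- If $c\le\omega$ and $x$ has range below $c$, then Phase I has not ended. Hence $f=B_c(x)=0$ and $A_c\ge M^\circ-c$, which gives (10).

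Integrating, and using (5) and $\Theta_{\overline x-M^\circ}=\Theta_q$, we obtain

$$J(x)-J(y)\le\Theta_q(\lambda)+\Gamma(\omega,b)+\Gamma(z+f,\lambda)-(\lambda-b)f+2\int_b^\lambda F .$$

The right side is convex in $f$. At $f=F(\lambda\pm)$ it is a value of $W$ or a limit of such values. It is therefore at most $V(q)$. ∎

### C. Proof for Theorem 1(b)

Let $q=\min\{\overline x-x_0,v-w\}$, and suppose that a policy has worst-case regret $r<\infty$. The mean path of a randomized policy is itself an online response, and by convexity it costs no more. We may thus assume that the policy is deterministic.

Under (A2), $\phi'(c(s))=s$ whenever $s\ge b$ and $c(s)<K$. If $w=K$, then $V(q)=0$ and there is nothing to prove. Otherwise $c(s)>w$ for all $s>b$.

*Step 1: the signal.* For an integer $S$, put $\delta=1/S$, $\lambda_j=b+j\kappa\delta$ and $z_j=c(\lambda_j)$. Stage $0$ is one round that requests a discharge of $K$. Each stage $j=1,\dots,S$ has $k$ rounds. Each of these requests a charge of $z_j$ and then a discharge of $K$. Requests are divided into steps that respect the power rating.

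The regret must be at most $r$ after every round, since the rest of the signal could be zero. Below, $o(1)$ is uniform in $j$ as $S\to\infty$, with $k$ sufficiently large for each $S$.

In a round of stage $j\ge1$, the path $g^c$ accepts a charge of exactly $\min\{z_j,c\}$, and no filter accepts more. Hence $\Delta_c^+$ does not decrease from the end of one round to the end of the next. Also, $g^c$ refuses no charge through stage $j$ if $c\ge z_j$.

*Step 2: an offline response.* Stop after any round of stage $j$. If $j\ge2$, let $h$ maximize $\psi_q(\cdot,\lambda_j)$ within (6). If $j\le1$, let $h=z_j$. In both cases $\psi_q(h,\lambda_j)\ge\Theta_q(\lambda_j)-o(1)$.

Let $y$ first discharge $\max\{w,h-q\}$, which is at most $z_j$. It stops at $\underline x$ if necessary. This can cut the discharge short only when $q=v-w$, in which case the intended amount is $w$.

Afterwards $y$ accepts every charge and discharges the same amount, with two exceptions. It keeps $(h-z_j)/k$ in each round of stage $j-1$, and it discharges only $w$ in the last round. For $j=0$ we have $\mathcal E(y)=0$. For $j\ge1$ its last peak is $\min y+h\le\overline x$, and the integrand of (8) is as follows.

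- For $c\le w$, we have $y^c=g^c$ when $k$ is large.
- For $s>\lambda_j$, no fall exceeds $c$, so the integrand is $(h-c)^+$.
- For $b<s<\lambda_j$, the filter is at $\max\{x_0,\min y+c\}$ at the last peak, and then copies the final discharge. Thus $B_c(y)=\min\{h-c,q\}$.

In the last case, Lemma 2(ii) and comparison with the path that keeps no charge give $\Delta_c^+(y)\le h-z_j$. Suppose $h>z_j$, so that $z_j<K$. If $c\le z_{j-1}-K/k$, each round starts at height zero and $\Delta_c^+(y)=0$. By (A2), the remaining $s<\lambda_j$ form a set of length $o(1)$. Hence

$$\mathcal E(y)\le-\Theta_q(\lambda_j)+o(1). \tag{11}$$

*Step 3: the online path has a deep discharge in every stage.* Suppose that the online path $x$ discharges at most $z_j-\delta$ in every round of stage $j\ge1$. It then charges at most $k(z_j-\delta)+K$ during that stage. So

$$\Delta_c^+(x)\ge k\delta/2-K\qquad\text{for }z_j-\delta/2\le c\le z_j .$$

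These depths correspond to a set of $s\in(b,\lambda_j)$ of positive length. Since $B_c\le K$, (8) and (11) give regret above $r$ for large $k$.

We can therefore select in each stage a round whose discharge exceeds $z_j-\delta$. End the signal at the selected round of stage $S$.

*Step 4: the online cost.* Let $L=\min x$ and $\omega=\max\{w,x_0-L\}$. Let $j_0$ be the stage of the first round that ends at level $L$. Put $F_j=0$ for $j\le j_0$. For $j>j_0$, put $F_j=(x_n-L-\delta)^+$, where $n$ ends the selected round of stage $j$.

If $F_j>0$, then $x$ has made a rise of at least $z_j+F_j$ by that time. Consequently

$$z_j+F_j\le\overline x-L,\qquad \Delta^+_c(x)\ge(z_j+F_j-c)^+\quad\text{for }c\ge z_j . \tag{12}$$

By Step 1, the second inequality persists at the ends of later rounds.

Evaluate (8) after the selected round of stage $j$ if $j>j_0$, and after the first round ending at $L$ if $j=j_0$.

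For $b<s<\lambda_j$, the bound $x^c_n\ge\max\{L,x_0-c\}$ gives

$$B_c(x)\le F_j+\delta-(\omega-c)^+ .$$

For $s>\lambda_j$, the integrand is at least

$$U_c+D_c\ge(z_j+F_j-c)^++(\omega-c)^+ .$$

For $s\in(\lambda_i,\lambda_{i+1})$ with $i<j$, (12) gives $\Delta_c^+(x)\ge F_i-o(1)$. Combining these bounds with (11),

$$\Theta_q(\lambda_j)+\Gamma(\omega,b)+\Gamma(z_j+F_j,\lambda_j)-(\lambda_j-b)F_j+2\kappa\delta\sum_{i<j}F_i\le r+o(1). \tag{13}$$

This also holds for $j<j_0$, because $\Theta_q$ is nondecreasing.

*Step 5: extracting a design.* Move $\omega$ to the nearest point of $[\max\{w,u-q\},v-q]$. Lowering it reduces $\Gamma(\omega,b)$. Raising it is needed only if $q=\overline x-x_0$, and then by at most $\delta$, because the last selected discharge exceeds $u-\delta$. So (13) is preserved.

Next replace $F_S$ by $q+\omega-u$. The terms containing $F_S$ equal $\Gamma(u+F_S,a)-G_v$, which decreases up to its minimum at $F_S=v-u$. If $\omega=v-q$, the new value is this minimizer. Otherwise $q=\overline x-x_0$, and (12) shows that the new value lies between the old one and $v-u$. Again (13) is preserved.

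Finally put $\tilde F_j=\min_{i\ge j}F_i$. We have

$$\Theta_q(\lambda)+\Gamma(c(\lambda)+f,\lambda)-(\lambda-b)f=\Psi(\lambda,f)-2\lambda f,$$

where

$$\Psi(\lambda,f)=\Theta_q(\lambda)+\phi(c(\lambda)+f)-\phi(c(\lambda))+bf$$

is nondecreasing in $\lambda$.

Let $\tilde F_j=F_l=f$ with $l\ge j$. Since $(\lambda_l-\lambda_j)f\le\kappa\delta\sum_{j\le i<l}F_i$, the left side of (13) for $\tilde F$ at $j$ is at most that for $F$ at $l$.

Extend $\tilde F$ to a right-continuous step function. With $\omega$ it forms a design, and uniform continuity gives $\sup W\le r+o(1)$. Letting $S\to\infty$ proves $V(q)\le r$. ∎

### D. Proofs for Theorems 2 and 3

*Lower bound in Theorem 2.* For any design, use $h=q+\omega=u+F(m)$ in $\psi_q(\cdot,m)$. By (5),

$$W(m)\ge\int_b^m\big[\min\{h-c,q\}+(\omega-c)^+\big]ds-\kappa(h-u)=\int_b^m(u-c)\,ds=G_w .$$

*Upper bound in Theorem 2.* On $(u,v)$ let $\mu(h)=a-\phi'(h)$, using the right derivative. This function is nonincreasing, takes values in $(0,\kappa]$, and has integral $G_v$. For $\sigma\in[0,\kappa]$ and $p\ge0$, define

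$$\tau(h)=\max\{\sigma,\mu(h)/\mathrm e\},\qquad \chi(h,p)=\ln\max\Big\{1,\frac{\mu(h)-p}{\tau(h)}\Big\}\in[0,1],\qquad Y=\int_u^v\chi(h,0)\,dh .$$

As $\sigma$ runs from $0$ to $\kappa$, the quantity $u+Y-c(b+\sigma)$ moves continuously from $v-w$ to $0$. Choose $\sigma$ so that it equals $q$, and put

$$b'=b+\sigma,\qquad \omega=c(b'),\qquad F(\lambda)=\int_u^v\chi(h,2m-2\lambda)\,dh .$$

On $[b,b']$ we have $\mu-2m+2\lambda\le2\sigma-\kappa\le\sigma$, so $F=0$ there. Thus $(\omega,F)$ is a design, and $W$ is nondecreasing on $[b,b']$. It remains to treat $\lambda\ge b'$. Write $p=2m-2\lambda$ and $f=F(\lambda)$.

In $\psi_q$, bound the integrand on $(b,b')$ by $q$, and pair each $s\in(b',\lambda)$ with $2\lambda-s$. This gives

$$\Theta_q(\lambda)\le\sigma q+\int_{b'}^\lambda[c(2\lambda-s)-c(s)]\,ds\le\sigma q+\int_{b'}^m(u-c)\,ds+\int_u^v(\mu-p-\sigma)^+dh. \tag{14}$$

The last integral equals $\int_0^{2\lambda-b'}(c-u)^+ds$, by Fubini's theorem. Next,

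$$\Gamma(\omega,b)+\sigma q=\int_b^{b'}(u-c)\,ds+\sigma Y .$$

By convexity of $\phi$ and monotonicity of $\mu$,

$$\Gamma(c(\lambda)+f,\lambda)-(\lambda-b)f\le pf-\int_u^{u+f}\mu\,dh\le-\int_u^v(\mu-p)\chi(h,p)\,dh .$$

Adding these three relations and the term $2\int_b^\lambda F$,

$$W(\lambda)\le G_w+\int_u^v\Big[\sigma\chi(h,0)+(\mu-p-\sigma)^+-(\mu-p)\chi(h,p)+\int_p^\infty\chi(h,p')\,dp'\Big]dh .$$

The last two terms in the bracket sum to $-(\mu-p-\tau)^+$. The bracket is therefore at most $\sigma\chi(h,0)+\tau-\sigma$. If $\sigma\le\mu/\mathrm e$, this equals $\mu/\mathrm e$. Otherwise it equals $\sigma(\ln(\mu/\sigma))^+\le\mu/\mathrm e$. Hence $W\le G_w+G_v/\mathrm e$.

*Sharpness in Theorem 2.* An instance with $w<u=K$ has $G_v=0<G_w$, so $C_w\ge1$.

For $C_v$, fix $a>b>0$ and $0<u<v\le K$. Take a sequence of smooth strictly convex functions with $\phi'(0)=0$, $\phi'(u)=m$ and $\phi'(v)=a$, such that $w\to u$ and $\phi'\to m$ on $(u,v)$. Then $G_w\to0$ and $G_v\to\kappa(v-u)$.

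Let $q=v-w$, and regard $F$ as a function of $t=2\lambda-b-m$. Using $h=v$ in $\psi_q$ gives, uniformly over designs and $t\in[0,\kappa]$,

$$W\ge t\,(v-u-F(t))+\int_0^tF-o(1).$$

Average this with density $\kappa/(\mathrm e t^2)$ on $(\kappa/\mathrm e,\kappa)$ and mass $1/\mathrm e$ at $t=\kappa$, where $F=v-u$. The probability of exceeding $t$ is $\kappa/(\mathrm e t)$, so the negative terms in $F$ cancel. We obtain $V(q)\ge\kappa(v-u)/\mathrm e-o(1)$, and so $C_v\ge1/\mathrm e$. ∎

*Proof for Theorem 3.* Here $c(s)=s/\gamma$ on $[0,a]$, and $G_v=G_w=\kappa^2/(2\gamma)$. For $q=v-w$, every design has $\omega=w$. The first bound in (14), with $\sigma=0$, is attained at $h=c(2\lambda-b)$. Hence $\Theta_q(\lambda)=(\lambda-b)^2/\gamma$. In units of $\kappa^2/\gamma$,

$$W(t)=t^2+\tfrac12f(t)^2-tf(t)+2\int_0^tf,\qquad f(1)=1 .$$

Along (4) we have $dt/t=(1-\xi)\,d\xi/(2+\xi^2)$. The curve is thus increasing, and it runs from $(t_0,0)$ to $(1,1)$. On it,

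$$dW=(2t+f)\,dt-(t-f)\,df=t\big[(2+\xi^2)\,dt-t(1-\xi)\,d\xi\big]=0 .$$

Therefore $W(t)=\min\{t^2,t_0^2\}$ for this design.

Suppose that another design $\tilde f$ has $\sup\tilde W<t_0^2$. Evaluating at $t=1$ gives $\int_0^1\tilde f<\int_0^1f$. Let $t_1\ge t_0$ be the infimum of the points where $\tilde f<f$. At each such point $\tilde f<f\le t$, so

$$\tilde W(t)\ge t_0^2-2\int_{t_1}^tf .$$

Letting these points approach $t_1$ gives a contradiction. Thus $V(v-w)=t_0^2\kappa^2/\gamma$, and Theorem 1 completes the proof. ∎

### E. Proofs for the Lemmas

*Proof for Lemma 1.* By Helly's selection theorem, a minimizing sequence of designs has a pointwise convergent subsequence. The profiles then converge pointwise, so the limit is optimal.

For fixed $F(m)=Y$, minimize $\sup_\lambda[W-\Gamma(\omega,b)]$ over $F$. The result is convex in $Y$. It is also continuous in $(q,Y)$, because $\Theta_q$ is $\kappa$-Lipschitz in $q$, and $Y$ can be changed to $Y'$ while moving $F$ by at most $|Y-Y'|$. Adding the strictly convex term $\Gamma(\omega,b)$ makes the optimal width unique. Continuity follows from Berge's maximum theorem.

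Now suppose that an optimal design has $F(\lambda_1)>0$ and $c(\lambda_1)<\omega$. Put $\delta=\min\{F(\lambda_1),\omega-c(\lambda_1)\}$. Then $(\omega-\delta,(F-\delta)^+)$ is also a design.

In (1), the term $\Gamma(\omega,b)$ decreases by strictly more than $(\lambda_1-b)\delta$, and the other $\Gamma$ term does not increase. The last two terms increase by

$$(\lambda-b)\min\{F(\lambda),\delta\}-2\int_b^\lambda\min\{F,\delta\}\le(\lambda_1-b)\delta,$$

since $F\ge\delta$ from $\lambda_1$ onward. This contradicts optimality. If $\omega>u$, the same argument applies with $\lambda_1=m$. ∎

*Proof for Lemma 2.* (i) The charge accepted by $y^c$ is the total upward movement of $\alpha$. We show that it equals the sum of $\min\{h_i,c\}$ over the charge half cycles.

After a monotone rise of at least $h_i$, we have $\alpha\ge\min\{h_i,c\}$. A fall and a rise of $h_i$ then move $\alpha$ down and up by $\min\{h_i,c\}$ and restore its value. A cycle inside a fall behaves symmetrically. Deleting a full cycle therefore removes exactly this amount and changes nothing else.

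In the residue, a charge swing $h_i$ either follows a swing at least as deep, or has $h_1<\dots<h_i$. In the first case it starts with $\alpha\le c-\min\{h_i,c\}$. In the second it starts at the running minimum, where $\alpha=0$. Either way $\alpha$ rises by $\min\{h_i,c\}$. The discharge identity follows by reflection.

(ii) By (i), $U_c$ is the total amount clipped from $\alpha$ at the level $c$. On any interval, the increase of $y$ is at most $c$ plus the amount so clipped there. Equality holds on each interval that runs from a departure of $\alpha$ from $0$ to the last such clipping before its next return to $0$. These intervals contain all the clipping at $c$. The case $c=0$ is immediate.

(iii) By (i) and the reflection of (7), $B_c\le\max y-\max y^c$. If the right side is zero, we are done. Otherwise the filter reached range $c$ before $y$ attained its maximum. Then $\max y^c=A(y^c)+c$, and $A(y^c)$ is a value taken by $y$ before its maximum. Both bounds follow. ∎

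*Proof for Lemma 3.* Write $e-d^+=\min\{e,e-d\}$.

In a greedy charging step, $e-d$ is unchanged. Either $\alpha$ accepts the whole request, so that $e$ does not decrease, or it ends at $c$, so that the minimum equals $e-d$.

In a greedy discharging step, $e$ is unchanged. Either $\alpha$ accepts the whole request, so that $e-d$ does not decrease, or it ends at $0$, so that the minimum equals $e$. ∎

*Proof for Lemma 4.* Write $A=A_c$ and $A'=A(y^c)$. The path $g^c$ refuses charge only at $A+c$, and discharge only at $A$. Lemma 3 therefore applies at every step to $g^c-A$ and $y^c-A'$. Here $d_0=A'-A$, and for every $t$,

$$\Delta_c^+(y)=e_N\ge e_t-d_t^+ .$$

If $A'=A$, take $t=0$.

If $A'>A$, then $A+c<\overline x$. So $g^c$ visits $A$ before it refuses any charge. At that visit, $e_t\ge0$ and $d_t\le0$.

If $A'<A$, then $A'=\min y^c$ and $A>\underline x$. If $g^c$ ever refuses discharge, it visits $A+c$ before the first refusal, and we let $t$ be that visit. Otherwise choose $t$ with $y^c_t=A'$. In both cases $d_t\ge0$, and $g^c$ has refused no discharge up to $t$. Hence $e_t-d_t\ge-d_0=A-A'$.

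This proves the first inequality. Reflection gives $\Delta_c^-\ge0$. ∎

### F. Unrestricted Actions for a Lossless Battery

Allow any path $x$ in $[\underline x,\overline x]$. A deviation $d_n=x_n-x_{n-1}-\rho_n$ then costs $\nu(d_n)$, where $\nu(d)=a(-d)^++b\,d^+$.

Let $\tilde x$ be the response that moves as close to $x_n$ as it can at each step. It is online whenever $x$ is. Let $\tilde d_n$ be its deviation, and put $\zeta_n=x_n-\tilde x_n$. Then $\zeta_n+\tilde d_n=\zeta_{n-1}+d_n$, and $\zeta_n,\tilde d_n$ never have opposite signs. Hence

$$\nu(\zeta_n)+\nu(\tilde d_n)\le\nu(\zeta_{n-1})+\nu(d_n).$$

Summing shows that $\tilde x$ pays no more in penalties than $x$.

Moreover, $\tilde x_n\le x_n$ after each upward step of $\tilde x$, and $\tilde x_n\ge x_n$ after each downward step. The maximizing intervals for $\tilde x$ in Lemma 2(ii) can be taken between its turning points. So $U_c(\tilde x)\le U_c(x)$ and $D_c(\tilde x)\le D_c(x)$ for all $c$.

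Thus the additional actions help neither the online nor the offline controller, and Theorems 1–3 hold unchanged for a lossless battery with unrestricted actions.
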